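# Sharp Convergence Rates for the Smoothing Stage of High-Dimensional Generalised Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariates built from word similarities can be nearly collinear, which makes their separate effects hard to estimate. Manski et al. (2021) bounded the error of a three-stage estimator for generalised additive models by a quantity whose leading terms are proportional to $1/\kappa$. Here $\kappa$ is a restricted eigenvalue, exponentially small in the number $s$ of active covariates among $p$. In this paper, we determine the correct dependence on $\kappa$.

Suppose that the components lie in a Sobolev ball of order $d\ge2$, the likelihood has bounded curvature, and the eigenvalue condition holds on a sufficiently large spline basis. After consistent selection, a suitably undersmoothed third stage has squared error of order $s(n\kappa)^{-2d/(2d+1)}$, whenever this is at most one. We prove a matching lower bound for a worst-case design when $s\ge2$ and $n\kappa\gtrsim s^4\log^2(pn)$. For sub-Gaussian responses, an exhaustive selection rule needs no minimal signal strength and adds only $s\log(ep/s)/(n\kappa)$, which is optimal in the same range.

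When $s$ is below a fixed power of $n\kappa$, the post-selection rate extends to logistic and Poisson models with unbounded predictors, with $\kappa$ taken from the Fisher information. Further undersmoothing then gives asymptotically conservative confidence intervals and bands.

**Keywords:** Confidence bands; Generalised additive models; High dimensional; Leverage; Minimax rate; Penalised splines; Restricted eigenvalue

## 1. Introduction

An actuary who models losses from claim descriptions wants to know which words drive the losses, and by how much. Manski et al. (2021) answer this with a generalised additive model (GAM) that has one covariate for each word. They screen the words by group lasso, select among them by adaptive group lasso, and refit with a smoothness penalty. Related words give similar covariates, so the fitted curves can be far less accurate than their sum at the observed claims.

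Their Theorem 1 bounds the squared $L_2$ error of the third stage by

$$
O_P\Big(s\gamma_2^{-2s}\,\frac{m\log(sm)}{n}\Big)+O_P\big(s^2\gamma_2^{-2s}m^{-2d}\big)+O_P\Big(\sum_j\lambda_jo_n\Big).\tag{1}
$$

Here $m$ is the size of the spline basis, the $\lambda_j$ are smoothing parameters, and $o_n$ is the roughness of the components. The factor $\gamma_2^{-2s}$, with $\gamma_2<1/2$, comes from the eigenvalue condition of Yang & Maiti (2020). We write $\kappa$ for this eigenvalue, so that $\kappa\asymp\gamma_2^{2s}$ in (1). It is a negative power of $n$ as soon as $s$ is proportional to $\log n$.

Much is known when $\kappa$ is a constant. Stone (1986) obtained optimal rates for a fixed number of components. Huang et al. (2010) studied the two selection stages, and Kato (2012) studied smoothing after selection. Raskutti et al. (2012) proved the minimax rate $sn^{-2d/(2d+1)}+s\log(p/s)/n$ for independent covariates. Ferrere et al. (2026) recently gave minimax bounds and component recovery for dependent covariates whose joint density is bounded above and below uniformly in the dimension.

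Koltchinskii & Yuan (2010), Tan & Zhang (2019) and Haris et al. (2022) allow dependence through compatibility constants. Converting their prediction bounds into bounds for the components costs at least the factor $1/\kappa$. For least squares, Wahl (2014) and Gregory et al. (2021) estimate a single component by undersmoothing the others, and their idea is the closest to our choice of tuning. We know of no earlier result that identifies the minimax dependence on a vanishing $\kappa$ for a GAM, with either known or unknown support.

Manski et al. also note that confidence bands lack a theory in their setting. Yoshida & Naito (2014) prove asymptotic normality for a fixed number of components, and Lu et al. (2020) construct bands for the identity link in high dimensions. Our confidence statements concern the third stage itself and allow $\kappa$ to be close to $1/n$.

In summary, under the conditions of the Appendix, the worst-case effect of collinearity is to replace the sample size $n$ by $n\kappa$. For Gaussian responses and a known active set, the upper bound is a ridge calculation. For other responses, noise in well-determined directions can pass through the non-linear score into poorly determined ones. We control this with a bound on the sum of squared leverages that needs no regularity of the design beyond the eigenvalue condition (Lemma A.2).

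Section 2 describes the design, and section 3 defines the estimators. Section 4 compares the rates. Section 5 discusses the limitations, and section 6 concludes. The formal statements and their proofs are in the Appendix.

## 2. Data and Pre-processing

We observe $(y_i,X_i)$, $i=1,\dots,n$, where the design points $X_i\in[0,1]^p$ are fixed. Cosine similarities are brought to this range by an affine map.

Fix integers $d\ge2$ and $l\ge d+1$. We use splines of order $l$ with simple knots that divide $[0,1]$ into $m$ equal intervals. The usual cubic case is $d=2$, $l=4$. For $T\subseteq\{1,\dots,p\}$, let $\mathcal G_T$ consist of the functions

$$g(x)=g_0+\sum_{j\in T}g_j(x_j),$$

where $g_0$ is a constant and each $g_j$ is a spline with integral zero. The loss and the roughness are

$$
\|g\|_2^2=g_0^2+\sum_j\int_0^1g_j^2,\qquad J(g_j)=\int_0^1\big(g_j^{(d)}\big)^2 .
$$

The eigenvalue condition on $T$ is

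$$
\|g\|_n^2:=\frac1n\sum_{i=1}^nw_i\,g(X_i)^2\ \ge\ \kappa\|g\|_2^2\qquad\text{for all }g\in\mathcal G_T.\tag{2}
$$

The weights $w_i$ equal one, except in Theorem 4, where they are the response variances. The squared $L_2$ norm of a spline is comparable to $m^{-1}$ times the squared norm of its B-spline coefficients. Hence the condition used to prove (1) is (2) with $\kappa\asymp\gamma_2^{2s}$.

Throughout, we put

$$N=n\kappa,\qquad \bar n=\sum_iw_i .$$

Taking $g=1$ in (2) shows that $N\le\bar n$.

## 3. Methodology

### 3.1 High-dimensional generalised additive model

The responses are independent, with densities

$$
c(y)\exp\{y\theta_i-b(\theta_i)\},\qquad\theta_i=f^0(X_i),\qquad f^0(x)=f_0^0+\sum_{j\in S}f_j^0(x_j).
$$

Each $f_j^0$ with $j\in S$ belongs to $W_2^d[0,1]$ and has integral zero, and $|S|=s\ge1$. We write $\varepsilon_i=y_i-b'(\theta_i)$.

### 3.2 Learning framework

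#### 3.2.1 Stages 1 and 2 – selection

The first two stages return a set $\hat S$. We call the selection consistent if $P(\hat S=S)\to1$. Yang & Maiti (2020) give sufficient conditions for this, and (1) relies on them. Any consistent selector may be used below.

#### 3.2.2 Stage 3 – the smoothness penalty

We take the penalty matrix of the third stage to be that of $J$. Given a set $T$ and numbers $k_j\ge1$, $j\in T$, define

$$
\hat f_{\mathbf k}=\operatorname*{argmin}_{g\in\mathcal G_T}\ \frac1n\sum_{i=1}^n\big[b(g(X_i))-y_ig(X_i)\big]+\frac12\sum_{j\in T}\lambda_jJ(g_j),\qquad\lambda_j=\kappa k_j^{-2d}.\tag{3}
$$

We set $k_j=0$ for $j\notin T$ and write $M=\sum_jk_j$. The number $k_j$ is the resolution at which component $j$ is estimated, and it can be much smaller than $m$.

#### 3.2.3 Tuning parameters

If $J(f_j^0)\le R_j^2$, our choice of tuning and the resulting rate are

$$
k_j^\circ=\max\big\{1,(NR_j^2)^{1/(2d+1)}\big\},\qquad r_n=\frac1N\sum_{j\in S}k_j^\circ.\tag{4}
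$$

For $R_j=1$ and $N\ge1$, this gives $r_n=s(n\kappa)^{-2d/(2d+1)}$. The smoothing parameter is then the customary $n^{-2d/(2d+1)}$ multiplied by $\kappa^{1/(2d+1)}$.

### 3.3 Selection and tuning without a minimal signal

Consistent selection is impossible when some components are very small. The following rule, modelled on Goldenshluger & Lepski (2011), chooses the set and the smoothing parameters together.

Let $\mathcal K$ be a non-empty family of vectors $\mathbf k\in\{0,1,2,\dots\}^p$ with $1\le|\mathbf k|_0\le\bar s$ and $|\mathbf k|_1\le N$. Here $|\mathbf k|_0$ counts the non-zero entries. For a constant $C_\sigma$, put

$$
\chi(\mathbf k)=|\mathbf k|_1+|\mathbf k|_0\log\frac{ep}{|\mathbf k|_0},\qquad\sigma(\mathbf k)=C_\sigma\sqrt{\chi(\mathbf k)/N}.
$$

With $\vee$ denoting the coordinatewise maximum, define

$$
D(\mathbf k)=\max_{\mathbf k'\in\mathcal K}\big\{\|\hat f_{\mathbf k\vee\mathbf k'}-\hat f_{\mathbf k}\|_2-\sigma(\mathbf k')\big\},\qquad
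\hat{\mathbf k}\in\operatorname*{argmin}_{\mathbf k\in\mathcal K}\{D(\mathbf k)+\sigma(\mathbf k)\}.\tag{5}
$$

### 3.4 Standard errors

We use the Bayesian standard errors of Wahba (1983), in the form used for GAMs by Wood (2017). They come from the inverse penalised information matrix at the fit $\hat f$:

$$
\widehat{\rm se}_j(x)^2=\sup_{0\ne g\in\mathcal G_T}\frac{g_j(x)^2}{\sum_ib''(\hat f(X_i))\,g(X_i)^2+n\sum_{t\in T}\lambda_tJ(g_t)}.\tag{6}
$$

## 4. Rate Analysis

Table 1 compares the bounds for $d=2$ and $R_j=1$, given the correct active set. The last column takes $s\asymp\log n$ and $\kappa=n^{-\alpha}$ with $0<\alpha<1$, and omits logarithms.

**Table 1.** Squared error of the fitted components.

| Result | Order | At $\kappa=n^{-\alpha}$ |
|---|---|---|
| First two terms of (1), at the best $m$ | $\kappa^{-1}s^{6/5}(\log n/n)^{4/5}$ | $n^{\alpha-4/5}$ |
| Optimal prediction rate divided by $\kappa$ | $\kappa^{-1}sn^{-4/5}$ | $n^{\alpha-4/5}$ |
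| Theorem 1, with $m\ge(sn)^{1/3}$ | $s(n\kappa)^{-4/5}$ | $n^{-4(1-\alpha)/5}$ |
| Theorem 2, worst-case lower bound | $s(n\kappa)^{-4/5}$ | $n^{-4(1-\alpha)/5}$ |

The gain is the power $n^{\alpha/5}$. The earlier bounds tend to zero only for $\alpha<4/5$, while the new bound does so for every $\alpha<1$.

The sharp rate uses a larger basis than the one that optimises (1), and it requires (2) on that basis. For $s=O(\log n)$, this basis is within the range $m=O(n^\nu)$, $\nu<1/2$, of Manski et al. On any basis with $sm\le N$, the choice $k_j=m$ in Theorem 1 gives their estimation and approximation terms without the logarithm.

Our regularisation term is $\kappa^{-1}\sum_j\lambda_jR_j^2$, whereas the third term of (1) has no eigenvalue factor. Theorem 2(iii) shows that this factor is necessary for the penalty in (3). We have therefore left the third term of (1) out of the comparison, which favours (1).

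## 5. Discussion

The amount of smoothing that suits prediction can be too large for interpreting individual curves. By Theorem 2(iii), the customary choice $\lambda_j=n^{-2d/(2d+1)}$ can incur the full factor $1/\kappa$ whenever $\lambda_j\le\kappa$. The improvement thus requires the change of tuning in (4).

Several limitations remain:

- Optimality refers to the worst design with a given $\kappa$, and a particular design may be easier. For constant $\kappa$, the rate has the known order.
- We prove nothing new about the two lasso stages. Where their consistency is not known, one needs a given active set or rule (5).
- Rule (5) over all sparse vectors is an exhaustive search. On a given set, with a common dyadic value of $k_j$, it needs only $O(\log N)$ fits.
- The confidence statements assume consistent selection and undersmoothing. In Theorem 4, a valid value of $\kappa$ must be supplied, since the weights depend on $f^0$.

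## 6. Concluding Remarks

Under the stated conditions, the factor $\gamma_2^{-2s}$ in the third-stage rate can be replaced by $\gamma_2^{-4ds/(2d+1)}$, and no smaller power is possible. The logarithm and the extra power of $s$ also disappear. We leave open whether a polynomial-time method attains the rate of Theorem 3 without a minimal signal condition.

## A. Appendix: Theory of the Smoothing Stage

The letters $c$ and $C$ denote positive constants that depend only on $d$, $l$, $C_\sigma$ and the constants in the assumptions on the response. They never depend on $n,p,s,m,\kappa$, the $R_j$ or the design.

### A.1 Known results and assumptions

**Lemma A.1.**

(a) *(Schumaker, 1981, section 6.4.)* Each $u\in W_2^d[0,1]$ has a spline approximant $u^*$ with $J(u^*)\le CJ(u)$ and $\|u-u^*\|_\infty^2\le Cm^{1-2d}J(u)$.

(b) *(Talagrand's comparison theorem; see Liaw et al., 2017.)* Let $\varepsilon$ have independent, centred, uniformly sub-Gaussian coordinates, and let $\xi$ be standard normal in $\mathbb R^n$. For any seminorm $\mathcal N$ and $x\ge0$, with probability at least $1-2e^{-x}$,
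$$\mathcal N(\varepsilon)\le C\Big\{E\mathcal N(\xi)+\sqrt x\,\sup_{|u|_2=1}\mathcal N(u)\Big\}.$$

(c) *(Matrix Chernoff bound; Tropp, 2012.)* Suppose that $\|g\|_\infty^2\le K\|g\|_{L_2(P)}^2$ on a $D$-dimensional function space, and that $X_1,\dots,X_n$ are drawn independently from $P$. With probability at least $1-2De^{-n/(10K)}$, every $g$ in the space satisfies
$$\tfrac12\|g\|_{L_2(P)}^2\le n^{-1}\sum_ig(X_i)^2\le\tfrac32\|g\|_{L_2(P)}^2.$$

(d) *(Assouad and Fano; Tsybakov, 2009, chapter 2.)* Consider a hypercube of parameters with $D$ orthogonal edge directions of squared length $\eta$. If neighbouring vertices have Kullback–Leibler divergence at most $1/2$, the minimax squared risk is at least $D\eta/16$. If $F\ge16$ parameters have pairwise squared distances at least $\eta$ and pairwise divergences at most $(\log F)/4$, it is at least $\eta/8$.

(e) *(Massart, 2007, Lemma 4.10.)* If $p'\ge4s'$, there are at least $\exp\{cs'\log(p'/s')\}$ subsets of $\{1,\dots,p'\}$ of size $s'$ whose pairwise symmetric differences have size at least $s'/2$.

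We use one of two assumptions on the response.

**Assumption 1.** All $\theta_i$ lie in a closed interval $\Theta$ in the interior of the natural parameter space. On $\Theta$, we have $c_1\le b''\le1/c_1$ and $|b'''|\le1/c_1$. Also, $E\varepsilon_i^4\le c_2$. We put $w_i=1$. In (3), $b$ is continued outside $\Theta$ by its second-order Taylor polynomials at the endpoints.

If these bounds hold on the whole line, then (3) is the ordinary penalised likelihood. The curvature bounds are those of Yang & Maiti (2020), and the moment condition is weaker than their sub-Gaussian condition.

**Assumption 1′.** For some fixed $\delta>0$, each interval $[\theta_i-\delta,\theta_i+\delta]$ lies in the interior of the natural parameter space. On these intervals, $b''>0$ and $|b'''|,|b''''|\le c_2b''$. We put $w_i=b''(\theta_i)$, and (3) is not modified.

This is a self-concordance condition of the kind used by Bach (2010). It holds for Gaussian, logistic and Poisson responses, however large the $\theta_i$ are.

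**Assumption 2.** $J(f_j^0)\le R_j^2$ for $j\in S$, and $m^{2d-1}\ge\bar n\sum_{j\in S}R_j^2$.

### A.2 Convergence rate

For $f^*\in\mathcal G_T$, define

$$
B(\mathbf k,f^*)=\frac{\|f^*-f^0\|_n^2}{\kappa}+\sum_{j\in T}k_j^{-2d}J(f_j^*).
$$

**Theorem 1.** *Suppose that Assumption 1 holds, that (2) holds on a non-empty set $T$, and that $M\le N$. Then, for every $f^*\in\mathcal G_T$,*

$$
E\|\hat f_{\mathbf k}-f^*\|_2^2\le C\Big\{\frac{M}{n\kappa}+B(\mathbf k,f^*)\Big\}.\tag{A.1}
$$

*In particular, if $T=S$, Assumption 2 holds and $r_n\le1$, then*

$$
E\|\hat f_{\mathbf k^\circ}-f^0\|_2^2\le Cr_n\le C\Big\{\frac{s}{n\kappa}+(n\kappa)^{-2d/(2d+1)}\sum_{j\in S}R_j^{2/(2d+1)}\Big\}.\tag{A.2}
$$

*Under these conditions and consistent selection, the three-stage estimator has squared error $O_P(r_n)$.*

As in (1), the bound has an estimation term, an approximation term and a regularisation term. The estimation term no longer involves $m$, so enlarging the basis reduces the approximation term without increasing it.

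We begin with notation that serves both assumptions on the response. Under Assumption 1, let $b_i$ be the continued version of $b$. Under Assumption 1′, let $b_i$ be $b$ continued in the same way outside $[\theta_i-\delta,\theta_i+\delta]$. In both cases:

- $cw_i\le b_i''\le Cw_i$ on $\mathbb R$, and $b_i''$ is Lipschitz with constant $Cw_i$;
- $b_i'(\theta_i)=Ey_i$;
- the variance and the absolute fourth cumulant of $\varepsilon_i$ are at most $Cw_i$.

Give $\mathcal G_T$ the Euclidean norm

$$
|g|^2=\sum_iw_ig(X_i)^2+N\sum_{j\in T}k_j^{-2d}J(g_j).
$$

Condition (2) is used only through its consequence

$$
N\|g\|_2^2\le|g|^2.\tag{A.3}
$$

Identify $g$ with its coordinates in an orthonormal basis for $|\cdot|$. Let $Z$ be the matrix of the map $g\mapsto(g(X_i))_i$. Let $W=\operatorname{diag}(w_i)$, and let $\Omega$ be the matrix of the penalty in $|g|^2$. Then

$$Z^TWZ+\Omega=I.$$

The leverage $h_i$ is the squared norm of row $i$ of $Z$. Equivalently, $h_i=\sup_gg(X_i)^2/|g|^2$.

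**Lemma A.2.** *Under (A.3), every $g\in\mathcal G_T$ satisfies*

$$
\|g_j\|_\infty^2\le\frac{Ck_j}{N}|g|^2,\qquad\|g_j'\|_\infty^2\le\frac{Ck_j^3}{N}|g|^2,\qquad\|g\|_\infty^2\le\frac{CM}{N}|g|^2.\tag{A.4}
$$

*Moreover,*

$$
\sum_{i=1}^nw_ih_i^2\le\frac{CM^2}{N}.\tag{A.5}
$$

With unit weights, bounding the sum in (A.5) by $(\max_ih_i)\sum_ih_i$ could lose a factor $\kappa^{-1/(2d)}$. The proof avoids this by showing that smoothness leaves room for only a few observations of high leverage.

*Proof.* Divide $[0,1]$ into $q$ equal cells. For $u\in W_2^d$, let $\pi_qu$ be, on each cell, the Taylor polynomial of degree $d-1$ at the left endpoint. The integral form of the remainder and the Cauchy–Schwarz inequality give

$$
\|u-\pi_qu\|_\infty^2\le q^{1-2d}J(u),\qquad\|u-\pi_qu\|_2^2\le q^{-2d}J(u).
$$

Since $d\ge2$, they also give $|u'-(\pi_qu)'|^2\le q^{3-2d}J(u)$ on each cell. Equivalence of norms on polynomials of fixed degree then yields

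$$
\|u\|_\infty^2+q^{-2}\|u'\|_\infty^2\le Cq\big\{\|u\|_2^2+q^{-2d}J(u)\big\}.
$$

Apply this to $g_j$ with $q=\lceil k_j\rceil$. By (A.3),

$$g_0^2+\sum_j\big\{\|g_j\|_2^2+k_j^{-2d}J(g_j)\big\}\le2|g|^2/N.$$

The first two bounds in (A.4) follow. The third follows by summing over $j$ with the Cauchy–Schwarz inequality.

Next, let $U$ be any set of observations with total weight $w_U=\sum_{i\in U}w_i\ge N$. The map $Fg=(\sqrt{w_i}\,g(X_i))_{i\in U}$ has operator norm at most one. Its squared Frobenius norm is $\sum_{i\in U}w_ih_i$.

Put $q_j=\lceil k_j(w_U/N)^{1/(2d)}\rceil$. Write $F=F_1+F_2$, where $F_1$ evaluates $g_0+\sum_j\pi_{q_j}g_j$ in place of $g$. Then $F_1$ has rank at most $1+d\sum_jq_j$. By the remainder bound and the Cauchy–Schwarz inequality, row $i$ of $F_2$ has squared norm at most

$$w_iN^{-1}\sum_jq_j^{1-2d}k_j^{2d}.$$

Hence $\|F_2\|_{\rm Fr}^2\le\sum_jq_j$. If $P$ is the orthogonal projection onto the range of $F_1$, then

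$$
\sum_{i\in U}w_ih_i=\|PF\|_{\rm Fr}^2+\|(I-P)F_2\|_{\rm Fr}^2\le1+(d+1)\sum_jq_j\le CM\Big(\frac{w_U}{N}\Big)^{1/(2d)}.\tag{A.6}
$$

Let $t_0=CM/N$, with $C$ at least as large as the constants in (A.4) and (A.6). Then $\max_ih_i\le t_0$. For $0<t\le t_0$, let $w(t)$ be the total weight of $\{i:h_i>t\}$. Either $w(t)<N$, or (A.6) gives $t\,w(t)\le Nt_0\{w(t)/N\}^{1/(2d)}$. In both cases,

$$w(t)\le N(t_0/t)^{2d/(2d-1)}\le N(t_0/t)^{4/3}.$$

Therefore $\sum_iw_ih_i^2=\int_0^{t_0}2t\,w(t)\,dt\le3Nt_0^2$. ∎

Let $\check f$ minimise

$$
\mathcal L(g)=\sum_i\big[b_i(g(X_i))-y_ig(X_i)\big]+\tfrac12g^T\Omega g.
$$

Under Assumption 1, $\check f=\hat f_{\mathbf k}$. Let $\bar f$ minimise $E\mathcal L$, and let $A$ be the Hessian of $\mathcal L$ at $\bar f$. Both are non-random. As in Cox & O'Sullivan (1990), we linearise around this noiseless fit:

$$
\check f=\bar f+\zeta+\Delta,\qquad\zeta=A^{-1}Z^T\varepsilon .
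$$

**Lemma A.3.** *Suppose that Assumption 1 or 1′ holds, together with (A.3) and $M\le2N$. For every $f^*\in\mathcal G_T$,*

$$
|\bar f-f^*|^2\le CN\,B(\mathbf k,f^*),\qquad E\|\zeta\|_2^2\le\frac{CM}{N},\qquad E|\Delta|^2\le\frac{CM^2}{N}.\tag{A.7}
$$

*If Assumption 1 holds and the errors are uniformly sub-Gaussian, then for $x\ge0$,*

$$
P\big\{\|\hat f_{\mathbf k}-\bar f\|_2^2>C(M+x)/N\big\}\le4e^{-x}.\tag{A.8}
$$

*Proof.* Since $Z^TWZ+\Omega=I$, the Hessian of $\mathcal L$ lies between $cI$ and $CI$ everywhere. Thus the distance from any point to the minimiser is at most $C$ times the norm of the gradient at that point. The same holds for $E\mathcal L$. We also have

$$|Z^T\rho|^2\le\sum_i\rho_i^2/w_i\qquad\text{for all }\rho\in\mathbb R^n.$$

*The bias.* The gradient of $E\mathcal L$ at $f^*$ is

$$Z^T\big(b_i'(f^*(X_i))-b_i'(\theta_i)\big)_i+\Omega f^*.$$

As $\Omega\preceq I$, its squared norm is at most $Cn\|f^*-f^0\|_n^2+2f^{*T}\Omega f^*$. This proves the first bound.

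*The linear term.* We have $\operatorname{Cov}(\zeta)\preceq CA^{-1}Z^TWZA^{-1}\preceq CI$. By (A.3) and (A.4), it follows that

$$
E\zeta_0^2\le C/N,\qquad E\zeta_j(x)^2\le Ck_j/N,\qquad E\zeta_j'(x)^2\le Ck_j^3/N.\tag{A.9}
$$

Integrating over $x$ and summing over $j$ proves the second bound.

*The remainder.* Put $z=Z\zeta=H\varepsilon$, where $H=ZA^{-1}Z^T$. The first-order condition for $\bar f$ gives $\nabla\mathcal L(\bar f+\zeta)=Z^T\rho$, where

$$
\rho_i=b_i'(\bar f(X_i)+z_i)-b_i'(\bar f(X_i))-b_i''(\bar f(X_i))z_i .
$$

Since $|\rho_i|\le Cw_i\min(z_i^2,|z_i|)$, we obtain

$$
|\Delta|^2\le C\sum_iw_i\min(z_i^4,z_i^2).\tag{A.10}
$$

The entries of $H$ satisfy $\sum_tw_tH_{it}^2\le Ch_i$ and $H_{it}^2\le Ch_ih_t\le Ch_i$. The last step uses $M\le2N$. By independence,

$$
Ez_i^4\le3(\operatorname{Var}z_i)^2+C\sum_tw_tH_{it}^4\le Ch_i^2 .
$$

Now (A.5) and (A.10) prove the third bound.

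*The tail bound.* Here $w_i=1$. As a function of $\varepsilon$, $\|\zeta\|_2$ is a seminorm with Lipschitz constant at most $C/\sqrt N$. By the calculation above, its mean under standard normal noise is at most $C\sqrt{M/N}$. Lemma A.1(b) gives $\|\zeta\|_2^2\le C(M+x)/N$, except with probability $2e^{-x}$.

For the remainder, put $\tau=(M+x)^{1/4}$ and consider the seminorm

$$
\mathcal N(\varepsilon)=\min\{\tau|u|_4+|v|_2:\ u+v=H\varepsilon\},
$$

where $|\cdot|_r$ is the $\ell_r$ norm on $\mathbb R^n$. Its Lipschitz constant is at most $\|H\|\le C$. Its Gaussian mean is at most $C\tau(\sum_ih_i^2)^{1/4}\le C\tau^2$.

Thus, except with probability $2e^{-x}$, we can write $z=u+v$ with $|u|_4\le C\tau$ and $|v|_2\le C\tau^2$. Considering whether $|u_i|\ge|v_i|$ shows that $\min(z_i^4,z_i^2)\le16u_i^4+4v_i^2$. So (A.10) gives $|\Delta|^2\le C(M+x)$, and (A.3) completes the proof. ∎

*Proof of Theorem 1.* Inequality (A.1) follows from (A.3), (A.7) and $M\le N$.

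Under Assumption 2, approximate each $f_j^0$ by Lemma A.1(a) and subtract the integral of the approximant. Keeping the intercept of $f^0$, we obtain $f^*\in\mathcal G_S$ with $J(f_j^*)\le CR_j^2$ and

$$
a_n^2:=\Big(\sum_{j\in S}\|f_j^*-f_j^0\|_\infty\Big)^2\le Csm^{1-2d}\sum_{j\in S}R_j^2\le Cs/\bar n.\tag{A.11}
$$

Both $\|f^*-f^0\|_n^2/\kappa$ and $\|f^*-f^0\|_2^2$ are therefore at most $Cs/N$. Also, $R_j^2(k_j^\circ)^{-2d}\le k_j^\circ/N$. Hence $B(\mathbf k^\circ,f^*)\le Cr_n$, which gives (A.2).

On $\{\hat S=S\}$, the three-stage estimator equals the fit on the fixed set $S$. The last claim follows from Markov's inequality. ∎

### A.3 Optimality

Let $\mathcal F_T$ consist of those $f\in\mathcal G_T$ with $J(f_j)\le1$ for all $j\in T$ and $f(X_i)\in\Theta$ for all $i$. Put $S_0=\{1,\dots,s\}$.

**Theorem 2.** *Suppose that $b$ satisfies the bounds of Assumption 1 on $\Theta\supseteq[-1,1]$. Let $2\le s\le p$ and $0<\kappa\le1/4$, and suppose that*

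$$
(sn)^{1/(2d-1)}\le m\le\sqrt n,\qquad n\kappa\ge C_0s^4\log^2(pn),
$$

*where $C_0$ is a sufficiently large constant. Then there is a design satisfying*

$$
\kappa\|g\|_2^2\le\|g\|_n^2\le3\|g\|_2^2\qquad(g\in\mathcal G_T,\ |T|\le2s)\tag{A.12}
$$

*for which the following statements hold.*

*(i) Every estimator $\tilde f$ satisfies*
$$\sup_{f^0\in\mathcal F_{S_0}}E\|\tilde f-f^0\|_2^2\ge cs(n\kappa)^{-2d/(2d+1)}.$$

*(ii) Every estimator $\tilde f$ satisfies*
$$\max_{|T|\le s}\ \sup_{f^0\in\mathcal F_T}E\|\tilde f-f^0\|_2^2\ge c\Big\{s(n\kappa)^{-2d/(2d+1)}+\frac{s\log(ep/s)}{n\kappa}\Big\}.$$

*(iii) For Gaussian responses with $\Theta=\mathbb R$, the fit (3) on $S_0$ with a common parameter $0<\lambda\le\kappa$ has maximal risk at least $cs\lambda/\kappa$ over $\mathcal F_{S_0}$.*

Part (i) matches (A.2), even though the set $S_0$ is known and the design has a bounded upper eigenvalue. The design consists of pairs of covariates that act as near-synonyms, except on a fraction of the observations of order $\kappa$.

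*Proof.* **The design.** Choose a multiple $L$ of $m$ in $[\sqrt n,2\sqrt n]$. Divide $[0,1]$ into $L$ equal cells, and let $\Pi$ denote averaging over these cells.

Generate a pair $(V,V')$ as follows. The variable $V$ is uniform on $[0,1]$. With probability $2\kappa$, $V'$ is an independent uniform variable. Otherwise, $V'$ is uniform on the cell containing $V$. Let $P$ be the law under which the coordinate pairs $(x_{2t-1},x_{2t})$ are independent copies of $(V,V')$. If $p$ is odd, discard the extra coordinate.

For a spline $u$ with integral zero, put

$$\mathcal E(u)=2\kappa\|u\|_2^2+(1-2\kappa)\|u-\Pi u\|_2^2.$$

For two such splines, $Eu(V)v(V')=(1-2\kappa)\langle\Pi u,\Pi v\rangle$. Therefore

$$
E\{u(V)+v(V')\}^2=\mathcal E(u)+\mathcal E(v)+(1-2\kappa)\|\Pi(u+v)\|_2^2.\tag{A.13}
$$

Since the pairs are independent and the marginals are uniform,

$$2\kappa\|g\|_2^2\le g_0^2+\sum_j\mathcal E(g_j)\le\|g\|_{L_2(P)}^2\le2\|g\|_2^2.$$

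A spline is a polynomial on each cell, so

$$cL^{-2}\|u'\|_2^2\le\|u-\Pi u\|_2^2\le L^{-2}\|u'\|_2^2.$$

As $u$ vanishes somewhere, it follows that

$$\|u\|_\infty^2\le2\|u\|_2\|u'\|_2\le CL\kappa^{-1/2}\mathcal E(u).$$

Hence $\|g\|_\infty^2\le Cs\sqrt{n/\kappa}\,\|g\|_{L_2(P)}^2$ whenever $g$ has at most $2s$ components.

Draw the rows of the design independently from $P$. Apply Lemma A.1(c) to every $\mathcal G_T$ with $|T|\le2s$. The total failure probability is at most

$$C(p+1)^{2s}\,sm\exp(-c\sqrt N/s),$$

which is below one for large $C_0$. Fix a design for which none of these events occurs. It satisfies (A.12).

Consider a function $g=\sum_t\{u_t(x_{2t-1})-u_t(x_{2t})\}$ involving at most $s$ pairs. By (A.13),

$$
n\|g\|_n^2\le\sum_t\big\{6N\|u_t\|_2^2+3\|u_t'\|_2^2\big\}.\tag{A.14}
$$

Also, two functions with predictors in $\Theta$ and difference $g$ have divergence at most $n\|g\|_n^2/(2c_1)$.

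**The test functions.** Put $l_0=l(d+1)$. Among the combinations of $d+1$ cardinal B-splines of order $l$ with disjoint supports in $[0,l_0]$, choose $\psi$ of unit $L_2$ norm that is orthogonal to all polynomials of degree below $d$.

For $l_0\le k'\le N^{1/(2d+1)}$, let $\nu=m/\lfloor m/k'\rfloor\in[k',2k']$. Define

$$\psi_a(x)=\sqrt\nu\,\psi(\nu x-al_0),\qquad0\le a<\lfloor\nu/l_0\rfloor.$$

These are orthonormal splines in our space, with integral zero and disjoint supports. They satisfy

$$\|\psi_a\|_\infty^2\le C\nu,\qquad\|\psi_a'\|_2^2\le C\nu^2\le CN,\qquad J(\psi_a)\le C\nu^{2d}.$$

If every $u_t$ is a combination of the $\psi_a$, or if every $u_t$ is linear, then (A.14) becomes

$$
n\|g\|_n^2\le CN\|g\|_2^2.\tag{A.15}
$$

**Part (i).** Take $k'=N^{1/(2d+1)}$ and $s'=\lfloor s/2\rfloor$. For $t\le s'$, let

$$u_t=\tau\sum_a\omega_{ta}\psi_a,\qquad\omega_{ta}\in\{0,1\},\qquad\tau^2=c_3/N.$$

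For small $c_3$, we have $J(u_t)\le C\tau^2\nu^{2d+1}\le1$ and $\|g\|_\infty^2\le Cs^2\tau^2\nu\le1$. All these functions therefore belong to $\mathcal F_{S_0}$. By (A.15), neighbouring vertices have divergence at most $1/2$. Assouad's bound gives a risk of at least $cs\nu/N$, as required.

**Part (ii).** If $p/s$ is bounded by a constant, part (i) suffices. Otherwise, apply Lemma A.1(e) with $p'=\lfloor p/2\rfloor$. To each resulting set of $s'$ pairs, assign

$$u_t(x)=\tau(x-\tfrac12),\qquad\tau^2=c_3\log(p/s)/N,$$

on its members, and $u_t=0$ elsewhere.

These functions have zero roughness and absolute value at most $s\tau\le1$. Their pairwise squared distances lie between $cs\tau^2$ and $Cs\tau^2$. By (A.15), their divergences are at most $Cc_3s\log(p/s)$. For small $c_3$, Fano's bound gives $cs\log(p/s)/N$. Taking the larger of this bound and part (i) proves the claim.

**Part (iii).** Write $\lambda=\kappa k^{-2d}$ with $k\ge1$, and let $C_2\ge l_0$ be a large constant. If $C_2k>N^{1/(2d+1)}$, the claim follows from part (i).

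Otherwise, take $k'=C_2k$. Define $f^0$ by $u_t=\tau\sum_a\psi_a$ for $t\le s'$, with $\tau^2=c_3\nu^{-2d-1}$. Then $f^0\in\mathcal F_{S_0}$ and $\|f^0\|_2^2\ge cs\nu^{-2d}$.

The mean $\bar f$ of the Gaussian fit minimises $\|g-f^0\|_n^2+\lambda\sum_jJ(g_j)$. Comparison with $g=0$ and (A.15) give

$$\sum_jJ(\bar f_j)\le Ck^{2d}\|f^0\|_2^2,$$

with $C$ independent of $C_2$. On the support of each $\psi_a$, we may subtract a Taylor polynomial from $\bar f_j$ without changing its inner product with $\psi_a$. Thus

$$
\langle\bar f,f^0\rangle\le C\nu^{-d}\Big\{\sum_jJ(\bar f_j)\Big\}^{1/2}\|f^0\|_2\le CC_2^{-d}\|f^0\|_2^2 .
$$

For large $C_2$, this implies $\|\bar f-f^0\|_2\ge\|f^0\|_2/2$. The squared bias is then at least $csk^{-2d}=cs\lambda/\kappa$. ∎

### A.4 Unknown active set and unknown roughness

**Theorem 3.** *Suppose that Assumption 1 holds, that the errors are uniformly sub-Gaussian, and that (2) holds for all $|T|\le2\bar s$. If $C_\sigma$ is sufficiently large, then for every $\mathbf k\in\mathcal K$ and every $f^*\in\mathcal G_{\operatorname{supp}\mathbf k}$,*

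$$
E\|\hat f_{\hat{\mathbf k}}-f^*\|_2^2\le C\big\{\chi(\mathbf k)/N+B(\mathbf k,f^*)\big\}.
$$

*Suppose further that $\mathcal K$ contains all vectors allowed in section 3.3, that Assumption 2 holds, and that $s\le\bar s$ and $r_n\le1/2$. Then*

$$
E\|\hat f_{\hat{\mathbf k}}-f^0\|_2^2\le C\Big\{r_n+\frac{s\log(ep/s)}{n\kappa}\Big\}.
$$

Given the basis, the rule uses neither $S$ nor the $R_j$, and the components may be arbitrarily small. With $R_j=1$ and $\bar s=s$, the bound matches Theorem 2(ii).

*Proof.* Summing over all non-zero vectors of non-negative integers gives

$$
\sum_{\mathbf k}e^{-\chi(\mathbf k)}=\sum_{t=1}^p\binom pt\Big(\frac{ep}{t}\Big)^{-t}(e-1)^{-t}<2.
$$

The function $t\log(ep/t)$ is increasing and concave on $[0,p]$ and vanishes at zero. Hence $\chi$ and $\sigma$ are subadditive under $\vee$.

For each distinct vector $\mathbf u=\mathbf k'\vee\mathbf k''$ with $\mathbf k',\mathbf k''\in\mathcal K$, apply (A.8) with $\chi(\mathbf u)+x$ in place of $x$. For large $C_\sigma$, with probability at least $1-8e^{-x}$, all these vectors satisfy

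$$\|\hat f_{\mathbf u}-\bar f_{\mathbf u}\|_2\le\sigma(\mathbf u)+C\sqrt{x/N}.$$

Work on this event, and put

$$\eta=\sigma(\mathbf k)+C\sqrt{x/N}+C\sqrt{B(\mathbf k,f^*)}.$$

Since $B(\mathbf k\vee\mathbf k',f^*)\le B(\mathbf k,f^*)$, the first bound in (A.7) gives

$$
\|\hat f_{\mathbf k}-f^*\|_2\le\eta,\qquad\|\hat f_{\mathbf k\vee\mathbf k'}-f^*\|_2\le\eta+\sigma(\mathbf k')\quad(\mathbf k'\in\mathcal K).
$$

Thus $D(\mathbf k)\le2\eta$. Passing through $\hat f_{\mathbf k\vee\hat{\mathbf k}}$ and using (5), we obtain

$$
\|\hat f_{\hat{\mathbf k}}-\hat f_{\mathbf k}\|_2\le D(\hat{\mathbf k})+\sigma(\mathbf k)+D(\mathbf k)+\sigma(\hat{\mathbf k})\le2\{D(\mathbf k)+\sigma(\mathbf k)\}\le6\eta .
$$

Therefore $\|\hat f_{\hat{\mathbf k}}-f^*\|_2\le7\eta$. Integration over $x$ proves the first claim.

For the second, take $k_j=\lceil k_j^\circ\rceil$ on $S$ and zero elsewhere. Then $|\mathbf k|_1\le2Nr_n\le N$, so $\mathbf k\in\mathcal K$. Use the approximant $f^*$ from (A.11). ∎

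### A.5 Unbounded predictors and confidence bands

**Theorem 4.** *Suppose that Assumptions 1′ and 2 hold, and that (2) holds on $S$ with $w_i=b''(\theta_i)$. Suppose that the selection is consistent. Let $\hat f$ be the fit (3) on $\hat S$, with non-random $k_j\ge1$ such that $M=\sum_{j\in S}k_j$ satisfies $M^2/N\to0$.*

*(i) If $k_j=k_j^\circ$ on $S$, then $\|\hat f-f^0\|_2^2=O_P(r_n)$.*

*(ii) Suppose instead that*

$$
N\sum_{j\in S}R_j^2k_j^{-2d}\to0,\qquad s\bar n\,m^{1-2d}\sum_{j\in S}R_j^2\to0.\tag{A.16}
$$

*Let $\Phi$ be the standard normal distribution function. For any non-random $j=j_n\in S$ and $x=x_n\in[0,1]$, and any fixed $z>0$,*

$$
\liminf_nP\big\{|\hat f_j(x)-f_j^0(x)|\le z\,\widehat{\rm se}_j(x)\big\}\ge2\Phi(z)-1 .
$$

*If also $m\to\infty$ and $M\log(sm)/N\to0$, then for every fixed $\eta>0$,*

$$
P\Big\{|\hat f_j(x)-f_j^0(x)|\le(1+\eta)\sqrt{2\log(sm)}\ \widehat{\rm se}_j(x)\ \text{ for all }j\in S,\ x\in[0,1]\Big\}\to1.
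$$

*With probability tending to one, $\widehat{\rm se}_j(x)^2\le Ck_j/N$ for all $j\in S$ and all $x$.*

For $d=2$ and $R_j=1$, part (i) requires $s^{10/3}=o(n\kappa)$. The values of $k_j$ required for the pointwise statement exist whenever $s^5=o(n\kappa)$. In the regime $s=O(\log n)$ of (1), these conditions allow $\kappa$ to be within a power of $\log n$ of $1/n$.

*Proof.* It suffices to consider the fit on the fixed set $S$. Take $f^*$ from (A.11), and write $B=B(\mathbf k,f^*)$. In part (i), $B\le CM/N$. In part (ii), $NB\to0$. In both cases, $MB\to0$ and $a_n\to0$.

**The modified and original fits agree.** We use the elementary inequality

$$\|u\|_\infty^2\le\|u\|_2^2+2\|u\|_2\|u'\|_2.$$

With (A.9), it gives $E\|\zeta_j\|_\infty^2\le Ck_j^2/N$, and so $E\|\zeta\|_\infty\le CM/\sqrt N$. By (A.4) and (A.7),

$$\|\bar f-f^*\|_\infty^2\le CMB,\qquad E\|\Delta\|_\infty^2\le CM^3/N^2.$$

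Consequently,

$$
\|\bar f-f^0\|_\infty\to0,\qquad\|\check f-f^0\|_\infty\to0\ \text{ in probability}.\tag{A.17}
$$

When $\|\check f-f^0\|_\infty<\delta$, the function $\mathcal L$ agrees near $\check f$ with $n$ times the criterion in (3). Then $\check f$ is a strict local minimiser of that convex criterion, and hence its unique minimiser. Thus $\hat f$ exists and equals $\check f$ with probability tending to one. Part (i) now follows from (A.7), as in Theorem 1.

**Reduction to a linear statistic.** Assume (A.16). Let $v=v_j(x)$ be the vector for which $g_j(x)=v^Tg$.

Let $\hat A$ be the Hessian of $\mathcal L$ at $\check f$. By (A.17), $\|A-I\|\to0$ and $\|\hat A-I\|\to0$ in probability. On the event $\hat f=\check f$, expression (6) equals $v^T\hat A^{-1}v$. Hence $\widehat{\rm se}_j(x)/|v|\to1$ in probability, uniformly in $j$ and $x$. The stated bound on the standard errors follows from (A.4).

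The polynomials $x-1/2$ and $x^2-x+1/6$ have integral zero and no common zero. Taking each in turn as the only component of $g$, we have $|g|^2\le C(\bar n+N)\le C\bar n$. It follows that $|v|^2\ge c/\bar n$.

By (A.11) and (A.16), $a_n/|v|\to0$ uniformly. By (A.7), $|\bar f-f^*|+|\Delta|\to0$ in probability. Therefore, uniformly in $j$ and $x$,

$$
\frac{\hat f_j(x)-f_j^0(x)}{|v|}=\frac{v^T\zeta}{|v|}+o_P(1).\tag{A.18}
$$

For any unit vector $u$, we have $u^T\zeta=\sum_i\alpha_i\varepsilon_i$, where $\alpha=ZA^{-1}u$. Uniformly in $u$,

$$\sigma_u^2:=\sum_iw_i\alpha_i^2\le1+o(1),\qquad\max_i\alpha_i^2\le CM/N.$$

If $t^2M/N\to0$, Taylor's theorem and Assumption 1′ give

$$
\log Ee^{tu^T\zeta}=\sum_i\big\{b(\theta_i+t\alpha_i)-b(\theta_i)-t\alpha_ib'(\theta_i)\big\}=\tfrac12t^2\sigma_u^2\{1+o(1)\},\tag{A.19}
$$

again uniformly in $u$.

**Pointwise coverage.** Take $u=v/|v|$. Along any subsequence on which $\sigma_u^2$ converges, (A.19) with fixed $t$ shows that $u^T\zeta$ converges to a centred normal law with variance at most one. Together with (A.18), this proves the pointwise claim.

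**Simultaneous coverage.** On each knot interval, the vectors $v_j(x)$ span a space of dimension at most $l$. There are $sm$ such spaces. Choose $0<\eta'<1$ with $(1+\eta/2)/(1-\eta')<1+\eta$. The unit sphere of each space has an $\eta'$-net of at most $(3/\eta')^l$ points.

Put $t=(1+\eta/2)\sqrt{2\log(sm)}$, so that $t^2M/N\to0$. By (A.19) and Chernoff's inequality, the probability that $|u^T\zeta|>t$ at some net point is at most

$$
2sm(3/\eta')^l\exp\big[-\tfrac12t^2\{1+o(1)\}\big],
$$

which tends to zero. The supremum of $|u^T\zeta|$ over each sphere is at most $(1-\eta')^{-1}$ times its maximum over the net. The simultaneous claim now follows from (A.18). ∎
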